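# Distributionally Robust Universal Classification: The Exact Threshold of Approximability

Claude

*Autonomous unpublished manuscript*

Distributionally Robust Universal Classification (DRUC) asks for the measurable classifier with the least worst-case misclassification risk over a Wasserstein ball around the data. Chen and Xie replaced this infinite-dimensional problem by an in-sample surrogate and approximated the surrogate within a factor of 2. We determine how well it can be solved in polynomial time. For the type-$p$ Wasserstein ball, the best possible ratio is exactly $2/(1+2^{-p})$, which is $4/3$ in their setting. A deterministic algorithm attains this ratio for every number of labels and every dimension. Up to an arbitrarily small error, it attains the same ratio for the original problem on any convex feature space, at every sample size. Every smaller in-sample ratio is NP-hard under randomized reductions, even for the Euclidean norm in logarithmic dimension. The lower bound combines the recently announced Unique Games Theorem with a new realization of graphs by Euclidean point clouds. Finally, we compute in polynomial time a classifier whose worst-case risk on the whole space is at most the optimal in-sample value at 30 times the radius.

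*Key words*: universal classification; Wasserstein distance; linear programming rounding; hardness of approximation.

## 1. Introduction

Consider data $(x^i,y^i)_{i\in[n]}$ with features in a closed set $\mathcal X\subseteq\mathbb R^d$ and labels in $\mathcal Y=[m]$, $m\ge2$. Let $\widehat{\mathbb P}_n$ be their empirical distribution. Fix a norm, a label cost $\kappa>0$ and an integer $p\ge1$. Let $\mathcal W_p$ be the type-$p$ Wasserstein distance for the metric $\|x-x'\|+\kappa\mathbb 1_{\{y\ne y'\}}$. For a radius $\theta>0$, the DRUC problem is

$$v^{\mathcal X}(\theta)=\inf_f v^{\mathcal X}(f,\theta),\qquad v^{\mathcal X}(f,\theta)=\sup\Big\{\mathbb P(f(X)\ne Y):\ \mathbb P(\mathcal X\times\mathcal Y)=1,\ \mathcal W_p(\mathbb P,\widehat{\mathbb P}_n)\le\theta\Big\},\tag{1}$$

where the policy $f:\mathcal X\to\mathcal Y$ is any measurable function. The *in-sample* problem is the case $\mathcal X=\widehat{\mathcal X}_n:=\{x^i\}_{i\in[n]}$.

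Chen and Xie (2025) introduced both problems for $p=1$ and the Euclidean norm. They showed that the two values merge as $n\to\infty$, and that both approach the Bayes risk as $\theta\to0$. They also wrote the in-sample problem as a mixed-integer program and rounded its linear programming (LP) relaxation within a factor of 2.

Their aim was to make optimization over all classifiers tractable in high dimension, and their results leave open how far this is possible. No hardness result accompanies the factor 2. The algorithm is linked to the original problem through sample sizes that are exponential in $d$. The statistical guarantees concern exact optimizers, and a guarantee of twice the optimal risk does not preserve them. This paper addresses all three points. The central quantity is

$$\alpha_p=\frac{2}{1+2^{-p}},\qquad \alpha_1=\frac43,\qquad\alpha_2=\frac85 .$$

### 1.1. Literature Review

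Wasserstein-robust optimization over unrestricted policies was developed by Zhang et al. (2024) for the newsvendor problem, whose loss is convex. For the 0-1 loss, strong duality (Gao and Kleywegt 2023) produces a ramp function of the margins (Ho-Nguyen and Wright 2023, Chen and Xie 2025). To our knowledge, the factor 2 of Chen and Xie is the best previous guarantee for the multi-class in-sample problem.

More is known when all points must have one prescribed margin. The problem is then vertex cover in a conflict graph. It is solved exactly for two labels (Gottlieb et al. 2014, Bhagoji et al. 2019) and within a factor of 2 in general (Kontorovich and Weiss 2014). Gnecco Heredia et al. (2025) study the gap between its integral and fractional versions. In (1), each point may receive a different margin, and this freedom lowers the threshold below 2.

Two of our tools are borrowed. Lemma 3 is a deterministic form of the rounding of Kleinberg and Tardos (2002). The two-label case uses standard thresholding, as in Bungert et al. (2023).

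Our lower bound starts from the hardness of vertex cover (Khot and Regev 2008, Austrin et al. 2011). The usual Euclidean reduction sends vertices to unit vectors and creates a distance gap of $\sqrt3$ (see, e.g., Lee and Shin 2025). The sharp threshold needs a gap of 2. We obtain it by representing each vertex by a cloud of points. This step was suggested by the embeddings of finite metrics into Wasserstein spaces of Andoni et al. (2018), although our construction is different.

### 1.2. Summary of Contributions

(i) We give a deterministic $\alpha_p$-approximation for the in-sample problem. We also give an $(\alpha_p+\epsilon)$-approximation for (1) on any convex feature space, with no condition on the sample size (Theorem 1).

(ii) We prove that $\alpha_p$ is optimal for the in-sample problem, even for the Euclidean norm with $d=O(\log n)$ (Theorem 2).

(iii) We compute a policy with $v^{\mathbb R^d}(f,\theta)\le v^{\widehat{\mathcal X}_n}(30\theta)$ in polynomial time, and show that some enlargement of the radius is necessary (Theorem 3). This policy is Bayes consistent without any assumption on the decision boundary.

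*Organization.* Section 2 gives a finite representation and an LP relaxation. Sections 3 and 4 establish the two sides of the threshold. Section 5 treats enlargement of the radius, and Section 6 concludes.

*Notation.* Balls are open, $a^+=\max\{a,0\}$, $d_{ij}=\|x^i-x^j\|$, and $\mathrm dt^p=pt^{p-1}\mathrm dt$. A maximum over an empty set is 0, and the distance to an empty set is $\infty$. The algorithms work for any norm and treat the $d_{ij}$ as given rational numbers. Rounding irrational distances up to a fine grid preserves the triangle inequality and changes the guarantees by a factor arbitrarily close to 1.

## 2. A Finite Representation of the DRUC Problem and Its Relaxation

### 2.1. Margins and Requests

The *margin* of point $i$ under a policy $f$ is
$$s_i(f)=\min\big\{\kappa,\ \operatorname{dist}(x^i,\{x\in\mathcal X:f(x)\ne y^i\})\big\}.$$
For $s\in[0,\kappa]^n$ and $r>0$, put
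$$\Phi(s,r,\theta)=r^{-p}\Big(\theta^p+\frac1n\sum_{i\in[n]}(r^p-s_i^p)^+\Big).$$
For $p=1$, the next lemma is contained in Section 2 of Chen and Xie (2025).

**Lemma 1** *Every policy satisfies $v^{\mathcal X}(f,\theta)=\inf_{r>0}\Phi(s(f),r,\theta)$. For every $s$, the infimum over $r$ either equals 1 or is attained at some $r=s_i>0$.*

*Proof:* See Appendix A.1. □

A *request* is a pair $(i,t)$ with $t\in(0,\kappa]$. A policy *grants* it if $s_i(f)\ge t$. Two requests $(i,t)$ and $(j,t')$ *conflict* if $y^i\ne y^j$ and the balls $B(x^i,t)$ and $B(x^j,t')$ share a point of $\mathcal X$. A conflict implies $d_{ij}<t+t'$. For different labels and convex $\mathcal X$, the converse also holds.

**Proposition 1** *A finite set of requests is granted by some policy if and only if it is conflict-free. In particular, for convex $\mathcal X$,*
$$v^{\mathcal X}(\theta)=\inf\big\{\Phi(s,r,\theta):\ r>0,\ s\in[0,\kappa]^n,\ s_i+s_j\le d_{ij}\text{ whenever }y^i\ne y^j\text{ and }s_is_j>0\big\}.$$

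*Proof:* See Appendix A.2. □

### 2.2. A Stronger Linear Programming Relaxation

The relaxation of Chen and Xie cannot certify a ratio below 2. To see this, take $p=\kappa=1$ and $\theta=1/8$. Put one sample at $1/2$, and split the others equally between $0$ and $1$, with different labels at the two ends. One end always has margin at most $1/2$, so the optimal value is at least $1/4$. Their LP can split the label of the middle point, and its value is at most $1/8+1/n$.

We therefore use one variable for each request on a grid $T$.

- For the in-sample problem, $T$ consists of $\kappa$ and all $d_{ij}\in(0,\kappa)$.
- For other feature spaces, $T=\{\kappa(1+\epsilon)^{-k}:0\le k\le K\}$, where $K$ is the least nonnegative integer with $\kappa(1+\epsilon)^{-K}\le\epsilon\theta$.

For $r\in T$, let $a_i:(0,r]\to[0,1]$ range over the nonincreasing functions that are constant on each cell $(t^-,t]$ between consecutive points of $T\cup\{0\}$. Define

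$$\begin{aligned}\mathrm{LP}(r,\theta)=\min\ \ & r^{-p}\Big(\theta^p+\frac1n\sum_{i\in[n]}\int_0^r(1-a_i(t))\,\mathrm dt^p\Big)\\ \text{s.t.}\ \ &a_i(t)+a_j(t')\le1&&\text{if }(i,t)\text{ and }(j,t')\text{ conflict},&&\text{(2a)}\\ &a_i(t)\le w_{jy^i}&&\text{if }d_{ij}<t,&&\text{(2b)}\\ &\textstyle\sum_y w_{jy}=1,\quad w_{jy}\ge0&&\text{for all }j.&&\text{(2c)}\end{aligned}$$

It suffices to impose the constraints for $t,t'\in T$. Rounding radii up to $T$ preserves both the conditions and the values of the $a_i$. Let $L(\theta)=\min\{1,\min_{r\in T}\mathrm{LP}(r,\theta)\}$.

**Lemma 2** *For the in-sample problem, $L(\theta)\le v^{\widehat{\mathcal X}_n}(\theta)$. For other feature spaces, $L(\theta)\le(1+2\epsilon)^pv^{\mathcal X}(\theta)$.*

*Proof:* See Appendix A.3. □

## 3. An Approximation Algorithm with Ratio $\alpha_p$

### 3.1. Selecting Compatible Requests

The following lemma turns local weight bounds into a conflict-free set. Its guarantee does not depend on the number of labels.

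**Lemma 3** *Let each vertex $c$ of a finite graph have a label $y_c$, a value $\nu_c\ge0$ and a weight $\omega_c>0$. Suppose that adjacent vertices have different labels, and that numbers $\Omega_c$ satisfy*
$$\omega_c+\sum_{y\ne y_c}\max\{\omega_{c'}:c'\text{ is adjacent to }c,\ y_{c'}=y\}\le\Omega_c.\tag{3}$$
*Then an independent set of total value at least $\sum_c\nu_c\omega_c/\Omega_c$ can be found in deterministic polynomial time.*

*Proof:* See Appendix A.4. □

### 3.2. The Rounding Procedure

If $L(\theta)=1$, return any policy. Otherwise take an optimal $r$ and an optimal LP solution, and rescale all lengths so that $r=1$. Let $\beta=\alpha_p^{-1/p}$, so that $\beta^p$ is the midpoint of $2^{-p}$ and 1.

Refine the grid to $T'=(T\cup(T-\tfrac12))\cap(0,1]$. For each cell $(t^-,t]$ of $T'$, give the request $(i,t)$ the value
$$\nu_{it}=\min\{t,\beta\}^p-\min\{t^-,\beta\}^p.$$
For a threshold $z\in(\frac12,1)$, proceed as follows.

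1. Accept every request with $a_i(t)>z$.
2. Form the conflict graph of the requests with $t\le\frac12$, $\ 1-z\le a_i(t)\le z$ and $a_i(t+\frac12)>0$. Apply Lemma 3 with $\omega_{it}=a_i(t+\frac12)$ and $\Omega_{it}=1$, and accept its output.

Only polynomially many thresholds behave differently. Keep the one with the largest accepted value, and return a policy that grants the accepted requests.

Thresholding can double the LP loss at radii above $1/2$, but only half of that range, measured by $\mathrm dt^p$, lies below $\beta$. Doubling also cannot raise a loss above 1. The slack left by this cap pays for Step 2.

**Theorem 1** *For every $m$, $d$ and norm, the procedure returns a policy with $v^{\mathcal X}(f,\theta)\le\alpha_pL(\theta)$. Consequently:*

*(i) the in-sample problem has a deterministic polynomial-time $\alpha_p$-approximation;*

*(ii) if $\mathcal X$ is convex, or more generally if conflicts can be tested in polynomial time, then (1) has an $(\alpha_p+\epsilon)$-approximation in time polynomial in the input size and $1/\epsilon$.*

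*For $m=2$, a simpler rounding gives both conclusions with 1 in place of $\alpha_p$.*

*Proof:* See Appendix A.5. □

## 4. Optimality of the Ratio $\alpha_p$

In this section the norm is Euclidean. For a simple graph $G=(V,E)$, let $\iota(G)$ be the size of a largest independent set divided by $|V|$.

### 4.1. Realizing a Graph by Point Clouds

The next construction uses additive secret sharing to separate the clouds. It uses concentration of product measures to make each cloud behave like a single vertex.

**Lemma 4** *Fix $\Delta\ge1$ and $\delta\in(0,\frac12)$. Given a graph of maximum degree at most $\Delta$, one can construct in polynomial time finite sets $C_u\subset\mathbb Q^d$, $u\in V$, of equal size, and a bijection $\tau:C_u\to C_{u'}$ for each edge $uu'$, such that:*

*(i) distinct clouds are at distance at least 1, and $\|x-\tau x\|=1$;*

*(ii) each midpoint $(x+\tau x)/2$ is at distance at least $\frac12$ from $C_u\cup C_{u'}$, and at least 1 from every other cloud;*

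*(iii) if $S\subseteq C_u$ and $S'\subseteq C_{u'}$ each have density at least $\delta$, then $\|\tau x-x'\|\le\delta$ for some $x\in S$ and $x'\in S'$.*

*Proof:* See Appendix A.6. □

A sample made of the clouds and the midpoints encodes $\iota(G)$ in its optimal value.

**Proposition 2** *Fix $\Delta$ and $\epsilon>0$. Given a graph of maximum degree at most $\Delta$ and a proper $m$-coloring of it, one can construct in polynomial time a sample with $m$ labels such that, for $\kappa=1$,*
$$\Big|v^{\widehat{\mathcal X}_n}(\tfrac12)-\big(1-(1-2^{-p})\,\iota(G)\big)\Big|\le\epsilon .$$

*Proof:* See Appendix A.7. □

### 4.2. Hardness of Approximation

Austrin et al. (2011) derived the following statement from the Unique Games Conjecture. The conjecture is proved in the preprint OpenAI (2026).

**Fact 1** *For every $\eta>0$ there is a $\Delta$ for which it is NP-hard, under randomized reductions, to distinguish $\iota(G)\ge\frac12-\eta$ from $\iota(G)\le\eta$ among graphs of maximum degree at most $\Delta$.*

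**Theorem 2** *Suppose that $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For every $p$ and $\epsilon>0$ there is a constant $m$ such that:*

*(i) the in-sample value with $m$ labels cannot be approximated within $\alpha_p-\epsilon$ in polynomial time, even when $d=O(\log n)$;*

*(ii) the value $v^{\mathbb R^d}$ with $m$ labels cannot be approximated within $2/(1+(4/5)^{p/2})-\epsilon$ in polynomial time.*

*Moreover, the in-sample value with three labels has no polynomial-time approximation scheme.*

*Proof:* See Appendix A.8. □

**Remark 1** Fact 1 is used only in Theorem 2(i), Theorem 2(ii) and Theorem 3(ii). A reader who prefers not to rely on the 2026 preprint may read these three statements as conditional on the Unique Games Conjecture.

## 5. Removing the Loss by Enlarging the Radius

### 5.1. A Guarantee with Ratio One

The radius is a tuning parameter, so a constant factor in it is often more acceptable than a constant factor in the risk. Such an exchange is possible with a universal constant. The difficulty is that requests of very different sizes compete, and none can be ignored. We resolve it by selecting a local scale that varies in a Lipschitz manner across the sample.

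**Theorem 3** *(i) For every $m$, $d$, $p$ and norm, a deterministic polynomial-time algorithm returns a policy on $\mathbb R^d$ with*
$$v^{\mathbb R^d}(f,\theta)\le v^{\widehat{\mathcal X}_n}(30\theta).$$
*Hence $v^{\mathcal X}(f,\theta)\le v^{\mathcal X}(30\theta)$ for every closed $\mathcal X\supseteq\widehat{\mathcal X}_n$.*

*(ii) If $c>0$ and $c^p<(2^p+1)/2$, then no polynomial-time algorithm guarantees $v^{\widehat{\mathcal X}_n}(f,\theta)\le v^{\widehat{\mathcal X}_n}(c\theta)$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*Proof:* See Appendix A.9. □

The standard coverage argument now gives consistency of the computed classifier itself. It does not need the null-boundary condition (Assumption 2) of Chen and Xie (2025).

**Corollary 1** *Let the data be i.i.d. from $\mathbb P_0$. Suppose that $\theta_n\to0$ and that, almost surely, $\mathcal W_p(\widehat{\mathbb P}_n,\mathbb P_0)\le\theta_n$ for all large $n$. Then the risk of the policy from Theorem 3(i), computed at radius $\theta_n$, converges almost surely to the Bayes risk.*

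*Proof:* See Appendix A.10. □

### 5.2. Summary of Results and Discussions

For $p=1$ and the Euclidean norm, the results are as follows.

| Problem | Achieved in polynomial time | Hard to achieve |
|---|---|---|
| In-sample, two labels | exact solution | – |
| In-sample, arbitrary $m$ | ratio $4/3$ | any ratio below $4/3$ |
| $\mathcal X=\mathbb R^d$, two labels | ratio $1+\epsilon$ | – |
| $\mathcal X=\mathbb R^d$, arbitrary $m$ | ratio $4/3+\epsilon$ | ratio $1.05$ |
| In-sample, ratio 1 against radius $c\theta$ | $c=30$ | any $c<3/2$ |

The second row is sharp. Since $\widehat{\mathcal X}_n$ is itself a closed feature space, the general statement in Theorem 1(ii) is sharp as well. We have not determined the best constants in the last two rows, or the threshold for a fixed $m\ge3$.

## 6. Conclusion

The approximability threshold of in-sample DRUC is $2/(1+2^{-p})$. The original infinite-dimensional problem on a convex feature space can be approximated equally well, up to an arbitrarily small error and without passing to a large-sample limit. The hardness appears already in logarithmic dimension, and it disappears when the radius of the benchmark is enlarged by a universal constant. The main remaining question is the exact threshold on $\mathbb R^d$.

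## Appendix A. Proofs

### A.1 Proof of Lemma 1

The distance from $(x^i,y^i)$ to the error set $\{(x,y):f(x)\ne y\}$ is $s_i(f)$. Strong duality (Gao and Kleywegt 2023) therefore gives
$$v^{\mathcal X}(f,\theta)=\min_{\lambda\ge0}\Big\{\lambda\theta^p+\frac1n\sum_i(1-\lambda s_i(f)^p)^+\Big\}.$$
For any $s$, this objective is piecewise linear in $\lambda$ and tends to infinity. Its minimum is attained at $\lambda=0$, with value 1, or at a breakpoint $\lambda=s_i^{-p}$. Substitute $\lambda=r^{-p}$. □

### A.2 Proof of Proposition 1

A policy grants $(i,t)$ exactly when it equals $y^i$ on $B(x^i,t)\cap\mathcal X$. It therefore cannot grant two conflicting requests. Conversely, given a conflict-free set, assign $y^i$ on the ball of each request $(i,t)$ and label 1 elsewhere. This policy is well defined and measurable.

For the formula, apply this equivalence to $\{(i,s_i):s_i>0\}$. Then use Lemma 1 and the fact that $\Phi$ is nonincreasing in $s$. □

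### A.3 Proof of Lemma 2

Fix a policy $f$ with margins $s$. Round each $s_i$ down to $\underline s_i\in T\cup\{0\}$. The choice $a_i(t)=\mathbb 1_{\{t\le\underline s_i\}}$, $w_{jy}=\mathbb 1_{\{f(x^j)=y\}}$ is feasible for (2), with objective $\Phi(\underline s,r,\theta)$. By the second part of Lemma 1,
$$L(\theta)\le\inf_{r>0}\Phi(\underline s,r,\theta).$$
In the in-sample case $\underline s=s$. In the other case $s_i^p\le(1+\epsilon)^p\underline s_i^p+\epsilon^p\theta^p$, so
$$\Phi\Big(\underline s,\frac r{1+\epsilon},\theta\Big)\le r^{-p}\Big(\big((1+\epsilon)^p+\epsilon^p\big)\theta^p+\frac1n\sum_i(r^p-s_i^p)^+\Big)\le(1+2\epsilon)^p\Phi(s,r,\theta).$$
Take infima over $r$ and $f$. □

### A.4 Proof of Lemma 3

Put $\pi_c=\omega_c/\Omega_c$. For a label $y$ and a level $\ell>0$, the set $S=\{c:y_c=y,\ \omega_c>\ell\}$ is independent. Let $N(S)$ be its set of neighbors, and define
$$g(y,\ell)=\sum_{c\in S}\nu_c(1-\pi_c)-\sum_{c\in N(S)}\nu_c\pi_c .$$
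Sum over $y$ and integrate over $\ell$. A vertex $c$ lies in $S$ for a set of pairs $(y,\ell)$ of measure $\omega_c$. By (3), it lies in $N(S)$ for a set of measure at most $\Omega_c-\omega_c$. Hence
$$\sum_y\int_0^\infty g(y,\ell)\,\mathrm d\ell\ge\sum_c\nu_c\big[\omega_c(1-\pi_c)-(\Omega_c-\omega_c)\pi_c\big]=0 .$$
Since $g=0$ when $S$ is empty, some nonempty $S$ has $g\ge0$. This means that
$$\sum_{c\in S}\nu_c\ge\sum_{c\in S\cup N(S)}\nu_c\pi_c.$$
There are no more nonempty candidates than vertices, so we can find such an $S$ by enumeration. Accept it, delete $S\cup N(S)$, and repeat. Condition (3) survives deletion. Adding the inequalities from all rounds proves the lemma. □

### A.5 Proof of Theorem 1

The case $L(\theta)=1$ is trivial, so consider the rescaled LP solution.

**Step I. The accepted requests are conflict-free.** Two requests from Step 1 have LP values summing to more than $2z>1$. A request from Step 1 and one from Step 2 have LP values summing to more than $z+(1-z)=1$. By (2a), neither pair conflicts.

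It remains to verify (3) in Step 2. Since $d_{ii}=0$, (2b) gives $\omega_{it}\le w_{iy^i}$. If $(j,t')$ conflicts with $(i,t)$, then $d_{ij}<t+t'\le t'+\frac12$. Thus (2b) gives
$$\omega_{jt'}=a_j(t'+\tfrac12)\le w_{iy^j}.$$
By (2c), the left-hand side of (3) is at most 1.

**Step II. Averaging over the threshold.** Let $z$ be uniform on $(\frac12,1)$. Write $A=a_i(t)$ and, for $t\le\frac12$, $B=a_i(t+\frac12)$. Both are constant on the cells of $T'$.

The event $A>z$ has probability $(2A-1)^+$. The event $1-z\le A\le z$ has probability $2\min\{A,1-A\}$. By Lemma 3, the mean accepted value is at least $\sum_i\int_0^\beta\hat a_i(t)\,\mathrm dt^p$, where
$$\hat a_i(t)=\begin{cases}(2A-1)^++2\min\{A,1-A\}\,B,&t\le\frac12,\\ (2A-1)^+,&t>\frac12.\end{cases}$$
The accepted requests of point $i$ have total value at most $\min\{s_i(f),\beta\}^p$. The best threshold therefore gives
$$\sum_i(\beta^p-s_i(f)^p)^+\le\sum_i\int_0^\beta(1-\hat a_i(t))\,\mathrm dt^p.\tag{4}$$

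**Step III. Comparison with the LP loss.** Fix $i$ and let $\rho=1-a_i$, a nondecreasing function. We have $A=(2A-1)^++\min\{A,1-A\}$. Hence, for $t\le\frac12$,
$$1-\hat a_i(t)=\rho(t)+\min\{A,1-A\}(1-2B)\le\rho(t)+\big(\rho(t+\tfrac12)-\tfrac12\big)^+ .$$
The density $pt^{p-1}$ is nondecreasing, so
$$\int_0^{1/2}(1-\hat a_i)\,\mathrm dt^p\le\int_0^{1/2}\rho\,\mathrm dt^p+\int_{1/2}^1(\rho-\tfrac12)^+\,\mathrm dt^p.\tag{5}$$

For $t>\frac12$ we have $1-\hat a_i=2\min\{\rho,\frac12\}$, which is nondecreasing. The intervals $(\frac12,\beta]$ and $(\beta,1]$ have equal $\mathrm dt^p$-measure. Therefore
$$\int_{1/2}^\beta(1-\hat a_i)\,\mathrm dt^p\le\int_{1/2}^1\min\{\rho,\tfrac12\}\,\mathrm dt^p.\tag{6}$$
The right-hand sides of (5) and (6) add up to $\int_0^1\rho\,\mathrm dt^p$. By (4) and Lemma 1,
$$v^{\mathcal X}(f,\theta)\le\Phi(s(f),\beta,\theta)\le\beta^{-p}L(\theta)=\alpha_pL(\theta).$$
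The grids and LPs have polynomial size, so (i) and (ii) follow from Lemma 2.

**Step IV. Two labels.** Let $z$ be uniform on $(0,1)$. Accept the requests of label 1 with $a_i(t)>z$ and those of label 2 with $a_i(t)\ge1-z$. This set is conflict-free by (2a), and each request is accepted with probability $a_i(t)$. Thus the best $z$ gives $\Phi(s(f),1,\theta)\le L(\theta)$. □

### A.6 Proof of Lemma 4

**Step I. One block.** Color the edges greedily and properly with $k=2\Delta$ colors. Identify $V\cup E$ with $\mathbb Z_q$, where $q=|V|+|E|$. Define $h(u)\in\mathbb Z_q^k$ by letting $h(u)_c$ be the edge of color $c$ at $u$, or $u$ itself if there is none. For $u\ne u'$, we have $h(u)_c=h(u')_c$ exactly when $uu'$ is an edge of color $c$. Since $k\ge2$, the map $h$ is injective.

Let $F_u$ be the set of $k\times k$ matrices over $\mathbb Z_q$ that have zero diagonal and whose rows add up to $h(u)$. Each $F_u$ has $q^{k(k-2)}$ elements. Let $H(M,M')$ count the rows in which two matrices differ. Three properties hold.

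(a) If $M\in F_u$ and $M'\in F_{u'}$ with $u\ne u'$, then $H(M,M')\ge1$. If they differ only in row $c$, then their $c$th columns agree, because the diagonal is zero. In that case $uu'$ is an edge of color $c$.

(b) If $uu'$ is an edge of color $c$, then adding $h(u')-h(u)$ to row $c$ preserves the zero diagonal. This defines a bijection $\tau:F_u\to F_{u'}$ with $H(M,\tau M)=1$.

(c) In the setting of (b), let $M''\in F_{u''}$ with $u''\notin\{u,u'\}$. Then $H(M'',M)+H(M'',\tau M)\ge3$. Indeed, both terms are positive. If $M''$ differs from $M$ only in row $c'$, then $c'\ne c$ by (a). So $M''$ differs from $\tau M$ in both rows $c$ and $c'$.

**Step II. Many blocks.** Choose a constant $N\ge2k^2\delta^{-4}\ln(1/\delta)$ such that $2N$ is a perfect square. Let $C_u=F_u^N$, with $\tau$ acting on every block. Encode each of the $Nk$ rows by the corresponding standard basis vector of $\mathbb R^{q^k}$. Concatenate these vectors and divide by $\sqrt{2N}$. Then
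$$\|x-x'\|^2=\frac1N\sum_{b\in[N]}H(x_b,x'_b).$$
Since $k$ and $N$ are constants, the construction has polynomial size. Part (i) follows from (a) and (b).

The parallelogram identity gives
$$\Big\|x''-\frac{x+\tau x}2\Big\|^2=\frac{\|x''-x\|^2+\|x''-\tau x\|^2}2-\frac14 .$$
By (a), this is at least $\frac14$ for $x''\in C_u\cup C_{u'}$. By (c), it is at least $\frac54$ on the other clouds. This proves (ii).

**Step III. Concentration.** On the product space $C_{u'}$ with the uniform measure, let $\phi$ be the least number of blocks that must be changed to reach $\tau S$. Changing one block changes $\phi$ by at most 1. By the bounded differences inequality (McDiarmid 1989), each one-sided deviation of $\phi$ from its mean by at least $t$ has probability at most $e^{-2t^2/N}$.

Put $t_0=\sqrt{N\ln(1/\delta)/2}$. Since $\phi$ vanishes on a set of density at least $\delta$, we have $\mathbb E\phi\le t_0$. Since $S'$ has density at least $\delta$, we also have $\min_{S'}\phi\le\mathbb E\phi+t_0$. Thus some $x\in S$ and $x'\in S'$ satisfy $\|\tau x-x'\|^2\le2t_0k/N\le\delta^2$. □

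### A.7 Proof of Proposition 2

Apply Lemma 4 with a small $\delta$, and write $\iota=\iota(G)$. The sample contains $\lceil\Delta/\delta\rceil$ copies of each point of $C_u$, labeled by the color of $u$. It also contains each midpoint once, with label 1. The midpoints form at most a $\delta$ fraction of the sample. By Lemma 4(i) and (ii), a midpoint determines its edge and belongs to no cloud.

**Upper bound.** Let $I$ be a largest independent set. Give each cloud point its own label. Give each midpoint the color of the endpoint of its edge that lies in $I$, or any label if there is none. Clouds of $I$ then have margin 1, and the other clouds have margin at least $\frac12$. Taking $r=1$ gives, for every $\theta$,
$$v^{\widehat{\mathcal X}_n}(\theta)\le\theta^p+(1-\iota)(1-2^{-p})+\delta.\tag{7}$$
At $\theta=\frac12$, the right-hand side equals $1-(1-2^{-p})\iota+\delta$.

**Lower bound.** Fix any policy and put $\sigma=\frac12+\delta$. Let $S_u$ be the set of points of $C_u$ with margin greater than $\sigma$.

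Suppose that $S_u$ and $S_{u'}$ both have density at least $\delta$ for an edge $uu'$. Take $x,x'$ from Lemma 4(iii). The midpoint of $x$ and $\tau x$ is within $\frac12$ of $x$ and within $\sigma$ of $x'$. It would have to carry two different labels, which is impossible.

Hence the vertices for which $S_u$ has density at least $\delta$ form an independent set. So at most a fraction $\iota'=\min\{1,\iota+2\delta\}$ of the sample has margin greater than $\sigma$. For $r\le1$,
$$\begin{aligned}\Phi(s,r,\tfrac12)&\ge r^{-p}\big[2^{-p}+(1-\iota')(r^p-\sigma^p)^+\big]\\&\ge(2\sigma)^{-p}r^{-p}\big[\sigma^p+(1-\iota')(r^p-\sigma^p)\big]\\&\ge(1+2\delta)^{-p}\big[1-(1-2^{-p})\iota'\big].\end{aligned}$$
The last expression is at most 1, and $\kappa=1$. By Lemma 1, it bounds the value of the policy from below. Choose $\delta$ small in terms of $\epsilon$ and $p$. □

### A.8 Proof of Theorem 2

**Part (i).** Take a graph from Fact 1 and color it greedily with $m=\Delta+1$ colors. Apply Proposition 2 with accuracy $\eta$. If $\iota\ge\frac12-\eta$, the value is at most $1/\alpha_p+2\eta$. If $\iota\le\eta$, it is at least $1-2\eta$. The ratio tends to $\alpha_p$ as $\eta\to0$.

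With high probability, a random projection to dimension $O(\eta^{-2}\log n)$ multiplies every distance by a factor in $[1,1+\eta]$ (Johnson and Lindenstrauss 1984). The new margins of any in-sample policy satisfy $s\le s'\le(1+\eta)s$. Thus
$$\Phi(s',r,\theta)\le\Phi(s,r,\theta),\qquad\Phi\Big(s,\frac r{1+\eta},\theta\Big)\le(1+\eta)^p\Phi(s',r,\theta).$$
The optimal value changes by a factor of at most $(1+\eta)^p$.

**Part (ii).** Take the same graph and a maximal matching in it. The unmatched vertices are independent. If their fraction exceeds $\eta$, the instance of Fact 1 is already decided, so assume that it does not.

In Appendix A.6, let the first edge color be exactly this matching, and halve the coordinates that encode first rows. Then $\tau$ moves points by $\frac12$ along matching edges and by 1 along other edges. By (a), nonadjacent clouds are at distance at least $\sqrt5/2$. Lemma 4(iii) remains true. Let the sample consist of the labeled clouds alone, with $\mathcal X=\mathbb R^d$, $\kappa=1$ and $\theta^p=2^{-p-1}$.

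Suppose that $\iota\ge\frac12-\eta$. The requests of radius $r=\sqrt5/4$ on the clouds of a largest independent set are conflict-free. Hence
$$v^{\mathbb R^d}(\theta)\le\tfrac12(4/5)^{p/2}+\tfrac12+\eta.$$

Suppose instead that $\iota\le\eta$, and fix any policy. The midpoints lie in $\mathcal X$. As in Appendix A.7, at most a fraction $\eta+\delta$ of the points have margin above $\sigma=\frac12+\delta$.

Pair the points by $\tau$ along the matching. In each pair, either one margin is 0 or the two margins sum to at most $\frac12$. So if both are at most $\sigma$, their $p$th powers sum to at most $\sigma^p$. The remaining points, including the unmatched ones, form at most a fraction $3\eta+2\delta$. Therefore
$$\frac1n\sum_is_i^p\le\gamma:=\frac{\sigma^p}2+3\eta+2\delta.$$
By Jensen's inequality, $\Phi(s,r,\theta)\ge r^{-p}(\theta^p+(r^p-\gamma)^+)\ge\min\{1,\theta^p/\gamma\}$ for every $r$. This tends to 1 as $\eta,\delta\to0$.

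**Three labels.** Cubic graphs without a $K_4$ component can be 3-colored in polynomial time (Lovász 1975), and they have $\iota\ge\frac14$. By Proposition 2, an approximation scheme for three labels would give one for the independence number of cubic graphs. No such scheme exists unless $\mathrm P=\mathrm{NP}$ (Alimonti and Kann 2000). □

### A.9 Proof of Theorem 3

**Part (i).** Solve the in-sample relaxation at radius $30\theta$. If $L(30\theta)=1$, any policy works. Otherwise rescale so that the optimal $r$ is 1.

**Step I. Depths.** Let $\mu$ be the product of counting measure and Lebesgue measure on $\mathcal Y\times(0,1)$. Define
$$D_i(y,\ell)=\min\big\{1,\ \operatorname{dist}(x^i,\{x^j:w_{jy}\le\ell\})\big\}.$$
Then $|D_i-D_j|\le d_{ij}$ pointwise. Also $\mu\{D_i>0\}\le\sum_yw_{iy}=1$. By (2b), $\ell<a_i(t)$ implies $D_i(y^i,\ell)\ge t$. Hence
$$\int_0^1a_i(t)\,\mathrm dt^p\le\int_0^1D_i(y^i,\ell)^p\,\mathrm d\ell.\tag{8}$$

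For $z\in(0,1)$, let $Q_i(z)=\inf\{t\ge0:\mu\{D_i>t\}\le z\}$ be the decreasing rearrangement of $D_i$. It satisfies $|Q_i(z)-Q_j(z)|\le d_{ij}$. For uniform $z$ and any interval $J\subseteq(0,\infty)$,
$$\Pr(Q_i(z)\in J)=\mu\{D_i\in J\}.\tag{9}$$

**Step II. Scales.** For $k\ge0$, put
$$\sigma_k=3^{-k}/10,\qquad I_k=[5\sigma_k,15\sigma_k),\qquad J_k=(3\sigma_k,17\sigma_k).$$
For $k\in\{0,1\}$, replace both right endpoints by $\infty$. Give the request $(i,\sigma_k)$ the parameters
$$\nu_k=\min\{1,30\sigma_k\}^p,\qquad\omega_{ik}=\operatorname{Leb}\{\ell:D_i(y^i,\ell)\in I_k\},\qquad\Omega_{ik}=\mu\{D_i\in J_k\}.$$

Fix $z$ and a parity $e\in\{0,1\}$. Call $(i,\sigma_k)$ *active* if $k\equiv e\pmod2$, $Q_i(z)\in J_k$ and $\omega_{ik}>0$. The intervals $J_k$ of one parity are disjoint, so each point has at most one active request. We verify (3) for the conflict graph of the active requests in $\mathbb R^d$.

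If $(i,\sigma_k)$ and $(j,\sigma_l)$ are active with $l\ge k+2$, then
$$d_{ij}\ge Q_i(z)-Q_j(z)>3\sigma_k-17\sigma_l\ge\sigma_k+\sigma_l .$$
So only requests of the same scale can conflict.

If $(j,\sigma_k)$ conflicts with $(i,\sigma_k)$, then $d_{ij}<2\sigma_k$. Thus $D_j\in I_k$ implies $D_i\in J_k$, and
$$\omega_{jk}\le\operatorname{Leb}\{\ell:D_i(y^j,\ell)\in J_k\}.$$
The same bound holds for $j=i$. Summing over labels gives (3).

**Step III. Averaging.** Apply Lemma 3, and average over uniform $z$ and $e$. By (9), a request with $\omega_{ik}>0$ is active with probability $\Omega_{ik}/2$. The mean accepted value is therefore at least
$$\frac12\sum_i\sum_k\nu_k\omega_{ik}=\sum_i\int_0^1\psi\big(D_i(y^i,\ell)\big)\,\mathrm d\ell,\qquad\text{where }\psi(D)=\frac12\sum_{k:\,D\in I_k}\nu_k .$$

We check that $\psi(D)\ge D^p$ on $[0,1]$. If $D\ge\frac12$, then $D\in I_0\cap I_1$ and $\psi(D)=1$. If $0<D<\frac12$, then $D\in[5\sigma_k,15\sigma_k)$ for some $k\ge1$. In that case $\psi(D)\ge\frac12(30\sigma_k)^p\ge\frac12(2D)^p\ge D^p$.

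Each $D_i$ and $Q_i$ takes at most $n+1$ values, so the best pair $(e,z)$ can be found in polynomial time. By (8), a policy $f$ granting its accepted requests satisfies
$$\sum_i\min\{1,30s_i(f)\}^p\ge\sum_i\int_0^1a_i(t)\,\mathrm dt^p .$$
By Lemmas 1 and 2,
$$v^{\mathbb R^d}(f,\theta)\le\Phi\big(s(f),\tfrac1{30},\theta\big)=(30\theta)^p+\frac1n\sum_i\big(1-(30s_i(f))^p\big)^+\le L(30\theta)\le v^{\widehat{\mathcal X}_n}(30\theta).$$
The statement for general $\mathcal X$ follows because worst-case risks increase with the feature space.

**Part (ii).** Use the samples of Proposition 2 for the graphs of Fact 1, with $\theta=\frac12$. If $\iota\ge\frac12-\eta$, then (7) gives
$$v^{\widehat{\mathcal X}_n}(c/2)\le(c/2)^p+\tfrac12(1-2^{-p})+\eta+\delta .$$
By the assumption on $c$, this is less than $1-2\eta$ when $\eta$ and $\delta$ are small. If $\iota\le\eta$, every policy has value at least $1-2\eta$ at radius $\frac12$. Evaluating the returned policy by Lemma 1 would distinguish the two cases. □

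### A.10 Proof of Corollary 1

Let $f_n$ be the computed policy and $R^*$ the Bayes risk. Almost surely, for all large $n$,
$$R^*\le\mathbb P_0(f_n(X)\ne Y)\le v^{\mathbb R^d}(f_n,\theta_n)\le v^{\widehat{\mathcal X}_n}(30\theta_n).$$

Fix $\epsilon>0$. By inner regularity, the decision regions of a Bayes classifier contain disjoint compact sets $K_y$ with $\mathbb P_0(X\notin K_Y)\le R^*+\epsilon$. These sets are at mutual distance at least $2r$ for some $r\in(0,\kappa]$. The requests $(i,r)$ with $x^i\in K_{y^i}$ are therefore conflict-free. By Proposition 1 and Lemma 1,
$$v^{\widehat{\mathcal X}_n}(30\theta_n)\le(30\theta_n/r)^p+\frac1n\big|\{i:x^i\notin K_{y^i}\}\big| .$$
By the strong law of large numbers, the right-hand side converges almost surely to a limit of at most $R^*+\epsilon$. Let $\epsilon\to0$ along a sequence. □
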